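# Detection limits of multinomial MDL codes in data grid models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data grid models detect dependence between two numerical variables by compressing their ranks with a two-part MDL code, built around a code for a multinomial distribution. Boullé proposed a hierarchical multinomial code in order to detect patterns from fewer instances. We determine how far a change of multinomial code can go. For copula densities of Hölder smoothness $s$, the exponent of a code is the supremum of the $r$ such that the compression gain of the best grid diverges uniformly at $L^2$ distance $n^{-r}$ from independence. We consider Schur-convex codes, which include all Bayes mixtures and all luckiness NML codes that treat the outcomes symmetrically. Their best exponent is exactly $2s/(4s+3)$, and one Dirichlet-multinomial code attains it for all $s>0$. This is strictly below the minimax exponent $2s/(4s+2)$, which an unrestricted code attains. For $s\ge1/2$, the hierarchical code does not improve on the exponent $2s/(4s+4)$ of the enumerative code, even when extended to trees of any depth under any symmetric prior.

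## 1 Introduction

An early step in many data mining studies is to screen all pairs of variables for dependence, with no assumption on its shape and no parameter to tune. Data grid models (Boullé, 2012) do so with the Minimum Description Length (MDL) principle (Rissanen, 1978; Grünwald, 2007). Both variables are cut into intervals, the cell counts are encoded with a multinomial code, and a dependence is reported when the resulting description of the ranks is shorter than that of the null model.

The usual choice is the enumerative code (Boullé et al., 2016). Boullé (2018) asked whether a better code could find patterns in smaller samples. He introduced a hierarchical code, which splits the outcomes into two groups, and obtained large improvements on peaked densities. As further candidates he mentioned parameter trees of any depth and branching, Dirichlet-multinomial mixtures, and luckiness variants of the Normalized Maximum Likelihood (NML) code.

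Minimax testing provides a scale on which to compare these proposals. For bivariate densities of smoothness $s$, the smallest $L^2$ distance from independence that can be detected from $n$ instances is of order $n^{-2s/(4s+2)}$ (Ingster, 1989; Berrett et al., 2021; Albert et al., 2022; Kim et al., 2022). This bound applies to every test. We know of no stronger bound for the data grid criterion.

In this paper, we prove a polynomially stronger lower bound that holds for all Schur-convex multinomial codes, a class that covers the symmetric versions of all the proposals above. No such code detects at distance $n^{-r}$ with $r>2s/(4s+3)$, where detection means that the gain of the best grid diverges uniformly over the Hölder ball. A Dirichlet-multinomial code matches this bound up to logarithmic factors. We also show that, for $s\ge1/2$, symmetric hierarchies of any depth do not improve on the exponent $2s/(4s+4)$ of the enumerative code. In that range, the best Schur-convex code closes exactly half of the gap between the hierarchical code and the minimax test, measured by the logarithm of the sample size.

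Section 2 recalls the codes and the criterion. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Multinomial codes and data grid models

Logarithms are natural. The letters $c,C$ denote positive constants that may depend on $s$ and change from line to line.

### 2.1 Enumerative and hierarchical codes

A *multinomial code* gives, for all $n$ and $m$, weights $Q(N)\ge0$ of total mass at most one to the count vectors $N=(N_1,\dots,N_m)$ with sum $n$. A sequence is encoded by its counts, then by its index among the sequences with these counts. It thus receives the probability
$$q(N)=Q(N)\,\frac{\prod_\nu N_\nu!}{n!}.$$

Let $T$ be a rooted tree whose leaves are the outcomes. Each internal node $v$ has $d_v\ge2$ children and covers $n_v$ occurrences. Using the enumerative code at each node gives
$$Q_T(N)=\prod_v\binom{n_v+d_v-1}{d_v-1}^{-1}.$$
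This is the Bayes mixture of multinomial distributions in which the nodes split their mass among their children according to independent uniform Dirichlet vectors. The tree with one internal node gives the *enumerative code*.

A *tree code* is any code with $Q\le\sum_Tw(T)Q_T$, where the prior $w$ is invariant under relabelling of the outcomes and may depend on $n$ and $m$. This includes the two-part codes $\max_Tw(T)Q_T$. In particular it includes the hierarchical code of Boullé (2018), and his *combined code*, which pays $\log 2$ to choose between the hierarchical and enumerative codes.

### 2.2 Schur-convex codes

A code is *Schur-convex* if $q$ is invariant under permutations of the outcomes and does not decrease when an occurrence is moved to an outcome that is at least as frequent. Writing $e_\nu$ for the unit vectors, such a code satisfies
$$q(N+e_\mu-e_\nu)\ge q(N)\qquad\text{whenever } 1\le N_\nu\le N_\mu+1, \tag{1}$$
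since the case $N_\nu=N_\mu+1$ is a transposition.

Every Bayes mixture $q(N)=\int\prod_\nu\theta_\nu^{N_\nu}\,dw(\theta)$ with a symmetric prior is Schur-convex. Indeed, for $\alpha\ge\beta\ge1$,
$$y^{\alpha+1}z^{\beta-1}+y^{\beta-1}z^{\alpha+1}-y^\alpha z^\beta-y^\beta z^\alpha=(yz)^{\beta-1}(y-z)(y^{\alpha-\beta+1}-z^{\alpha-\beta+1})\ge0.$$
So is every luckiness NML code $q(N)\propto\sup_\theta w(\theta)\prod_\nu\theta_\nu^{N_\nu}$ with symmetric $w$, because for $N_\mu\ge N_\nu$ the supremum may be restricted to $\theta_\mu\ge\theta_\nu$. Every tree code is bounded above by a Schur-convex code, and so inherits our lower bound for this class.

### 2.3 Data grid models

Consider $n$ independent points $(X,Y)$ with continuous marginals. Only ranks are used, so we take both marginals uniform on $[0,1]$. We write $P_f$ for the law of the sample under the copula density $f$, and $P_0$ when $f=1$.

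A grid $g$ of shape $I\times J$ cuts the ranks of $X$ into $I$ *columns* of sizes $a_i\ge1$, and those of $Y$ into $J$ *rows* of sizes $b_j\ge1$. Its *table* $N=(N_{ij})$ is a count vector with $m=IJ$. The criterion of Boullé (2018, formulas 37 and 72), with an arbitrary multinomial code, is
$$L(g)=\log^\star I+\log^\star J-\log q(N)+\sum_i\log a_i!+\sum_j\log b_j!.$$
Here $\log^\star$ is the universal code for integers (Rissanen, 1983), with $\sum_Ie^{-\log^\star I}\le1$ and $\log^\star1=\log c_0$, $c_0\approx2.865$. The null model has length $L_\emptyset=2\log^\star1+2\log n!$.

Under independence, the grid with the margins of $N$ has table $N$ with probability $P_0(N)=\prod a_i!\prod b_j!/(n!\prod N_{ij}!)$. Hence
$$e^{L_\emptyset-L(g)}=c_0^2\,e^{-\log^\star I-\log^\star J}\Lambda(g),\qquad \Lambda(g)=\frac{Q(N)}{P_0(N)}=\frac{q(N)\,n!^2}{\prod a_i!\prod b_j!}. \tag{2}$$
A table determines its margins, so
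$$\sum_{g\text{ of shape }I\times J}E_0\Lambda(g)\le1. \tag{3}$$

Grids with $I=1$ or $J=1$ never beat the null model. The *compression gain* is
$$\Gamma=\max_{g:\,I,J\ge2}\big(L_\emptyset-L(g)\big).$$
By (2) and (3), $P_0(\Gamma>t)\le c_0^2e^{-t}$. This is the no-hypercompression inequality (Grünwald, 2007).

### 2.4 Detection exponent

Let $s>0$. We denote by $\mathcal F_s(\rho)$ the set of copula densities with $\|f-1\|_2\ge\rho$ and $f-1$ in the unit Hölder ball of smoothness $s$. The latter means that its partial derivatives of orders $0$ to $\lceil s\rceil-1$ are bounded by 1, and that those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant 1.

A code *detects at distance* $\rho_n$ if, for every $t$,
$$\inf_{f\in\mathcal F_s(\rho_n)}P_f(\Gamma>t)\to1.$$
Its *exponent* is the supremum of the $r$ for which it detects at distance $n^{-r}$.

## 3 Detection limits of multinomial codes

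### 3.1 Lower bound for Schur-convex codes

**Theorem 1.** *Let $s>0$ and $\rho_n=c\,(n^2\log^5n)^{-s/(4s+3)}$, where $c>0$ is a small constant depending only on $s$. For every Schur-convex code and every fixed $t\ge0$,*
$$\inf_{f\in\mathcal F_s(\rho_n)}P_f(\Gamma>t)\le c_0^2e^{-t}+o(1).$$
*In particular, the exponent of such a code is at most $2s/(4s+3)$.*

*Proof.* See Appendix A.3. □

At this distance, the gain can obey the same tail bound as under independence, although minimax tests succeed with a polynomial margin.

Informally, a pattern of amplitude $\varepsilon$ on $K\times K$ cells carries about $n^2\varepsilon^4/K^2$ nats of evidence. We show that a Schur-convex code loses at least of the order of $K/\log n$ nats on a grid of this size. Either it spends its mass on rearranged tables that almost never occur, or many neighbouring grids describe the same data nearly as well. Detection then requires $n^2\varepsilon^4\gtrsim K^3$ up to logarithms, and smoothness allows $\varepsilon\approx K^{-s}$. The proof establishes this loss for all grids, including sparse, unbalanced and data-dependent ones.

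### 3.2 Dirichlet-multinomial code

Let $Q_\alpha$ be the Bayes mixture under the symmetric Dirichlet prior with parameter $\alpha$. We select $\alpha$ among the powers of two:
$$Q^{D}(N)=\max_{0\le j\le\log_2n}\frac{Q_{2^j}(N)}{(j+1)(j+2)}.$$
This code is Schur-convex, does not depend on $s$, and needs $O(m\log n)$ evaluations of the gamma function. Since $Q_1$ is the enumerative code, $Q^D$ is never more than $\log2$ longer than it.

**Theorem 2.** *For every $s>0$, the code $Q^D$ detects at distance $\rho_n$ as soon as*
$$\rho_n\,\big(n^2/\log n\big)^{s/(4s+3)}\to\infty.$$
*The best exponent of a Schur-convex code is therefore exactly $2s/(4s+3)$.*

*Proof.* See Appendix B.2. □

### 3.3 Hierarchical versus enumerative codes

**Theorem 3.** *Let $s>0$.*

*(a) The enumerative and combined codes detect at distance $\rho_n$ as soon as $\rho_n(n/\log n)^{2s/(4s+4)}\to\infty$.*

*(b) For every tree code and every*
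$$r>\max\Big(\frac{2s}{4s+4},\frac{2s}{6s+3}\Big),$$
*there are densities $f_n\in\mathcal F_s(n^{-r})$, for $n$ large, with $P_{f_n}(\Gamma>0)\to0$.*

*Proof.* See Appendices B.3 and A.4. □

For every $s$, tree codes thus have a strictly smaller exponent than $Q^D$. There are densities on which they select the null model while the gain of $Q^D$ diverges. For $s\ge1/2$, the enumerative and combined codes both have exponent $2s/(4s+4)$, and no tree code does better.

### 3.4 Unrestricted codes

The last result shows that the gap in Theorem 1 comes from the codes and not from the use of ranks. It transcribes the classical minimax exponent into the present setting.

**Theorem 4.** *For each $s>0$, the best exponent among all multinomial codes is $2s/(4s+2)$.*

*Proof.* See Appendix B.4. □

The code that attains it is artificial. It depends on $s$, and it reads the whole rank permutation from the $n\times n$ table.

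### 3.5 Discussion

#### 3.5.1 Number of instances

The exponents translate into the following sample sizes at distance $\rho$, up to factors $\rho^{o(1)}$.

| Codes | Best exponent | Instances | Lipschitz case |
|---|---|---|---|
| Tree codes, $s\ge1/2$ | $2s/(4s+4)$ | $\rho^{-2-2/s}$ | $\rho^{-4}$ |
| Schur-convex codes | $2s/(4s+3)$ | $\rho^{-2-3/(2s)}$ | $\rho^{-3.5}$ |
| All codes | $2s/(4s+2)$ | $\rho^{-2-1/s}$ | $\rho^{-3}$ |

#### 3.5.2 Relation with earlier work

Symmetric Dirichlet priors with a variable concentration were applied to contingency tables by Good (1976), and to the encoding of such tables by Jerdee et al. (2024). The contribution of Theorem 2 is the rate that this known idea achieves in the data grid criterion. Feder et al. (2026) prove a lower bound for all label-invariant multinomial codes, which concerns compression regret. For block models of graphs, Peixoto (2014) showed that nested codes improve the resolution of MDL model selection.

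Our hard densities, and the second moment form of bound (5) below, follow Ingster (1987, 1989). The remark that several descriptions of the same data waste code length underlies bits-back coding (Hinton and van Camp, 1993). The main new step is Lemma 2, which shows that no Schur-convex code escapes a loss nearly linear in the number of intervals.

#### 3.5.3 Scope of the results

The results are asymptotic and concern the global optimum of the criterion, not the heuristics used to search for it. They address weak dependence, and are compatible with the gains observed by Boullé (2018) on peaked densities. Theorem 1 bounds the gain in probability. We prove the stronger statement that the null model is selected only for tree codes.

## 4 Conclusion

We have determined the best detection exponent that a Schur-convex multinomial code can give to the data grid criterion over Hölder balls. It is $2s/(4s+3)$, and it is reached by encoding one Dirichlet parameter. Symmetric hierarchies of enumerative codes stay below it at any depth.

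Two questions remain open. A logarithmic factor separates Theorems 1 and 2. For $s<1/2$, we only locate the best exponent of tree codes between $2s/(4s+4)$ and $2s/(6s+3)$.

## A Proof of the lower bounds

### A.1 Hard densities

Fix a nonzero smooth function $\varphi$ supported in $(0,1)$, with $\int\varphi=0$ and $|\varphi|\le1$. For an integer $K$ and signs $\xi_{kl}=\pm1$, let
$$f_\xi(x,y)=1+\varepsilon\sum_{k,l=0}^{K-1}\xi_{kl}\,\varphi(Kx-k)\varphi(Ky-l),\qquad\varepsilon=c_sK^{-s}.$$
For $c_s\le1$ small enough, $f_\xi\in\mathcal F_s(\varepsilon\|\varphi\|_2^2)$. Let $\bar P$ be the average of $P_{f_\xi}$ over independent uniform signs, and put $\kappa=n\varepsilon^2/K^2$. In this appendix $n$ is large and, for some fixed $\delta>0$,
$$n^\delta\le K\le n^{3/4},\qquad\kappa\le n^{-\delta}. \tag{4}$$

A *generalized grid* may have empty columns or rows. Formulas (2) and (3) remain valid for these grids. Define
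$$I^*=\sum_i\min(1,Ka_i/n),\qquad J^*=\sum_j\min(1,Kb_j/n),\qquad V(g)=I^*J^*.$$
We have $1\le I^*\le\min(I,K)$, and likewise for $J^*$.

**Lemma 1.** *There is an event $\mathcal E$ with $\bar P(\mathcal E)\to1$ such that, for every generalized grid $g$ and every function $H\ge0$ of its table,*
$$\bar E[H\mathbb 1_{\mathcal E}]\le e^{\tau(g)}E_0H,\qquad\tau(g)=C\kappa^2V(g)\log^3n+\frac{2(I+J)}{\log^2n}.$$

*Proof.* Cut each axis into $K$ equal *strips*. Let $S$ be a set of $X$-strips and $S'$ a set of $Y$-strips. Consider the reduced observation that gives the two strips of every point, its exact $X$ if its $X$-strip is in $S$, and its exact $Y$ if its $Y$-strip is in $S'$. Since $\int\varphi=0$, the likelihood ratio of $\bar P$ to $P_0$ for this observation is
$$R_{S,S'}=E_\xi\prod_{\text{points in }S\times S'}f_\xi(X,Y).$$

Let $p\ge1$ be an integer with $(p+1)\varepsilon\le1$ and $(p+1)^2\kappa\le1$. With independent sign arrays $\xi^0,\dots,\xi^p$,
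$$E_0R_{S,S'}^{p+1}=E\Big(1+\frac1n\sum_{(k,l)\in S\times S'}w_{kl}\Big)^n\le E\exp\sum w_{kl},$$
where
$$w_{kl}=\frac n{K^2}\sum_{A\subseteq\{0,\dots,p\},\,|A|\ge2}\varepsilon^{|A|}\Big(\int\varphi^{|A|}\Big)^2\prod_{h\in A}\xi^h_{kl}.$$
The $w_{kl}$ are independent and centred, and $|w_{kl}|\le(p+1)^2\kappa\le1$. The sign products are orthonormal, so $Ew_{kl}^2\le(p+1)^2\kappa^2$. From $e^w\le1+w+w^2$ on $[-1,1]$, we get
$$E_0R_{S,S'}^{p+1}\le\exp\big(4p^2\kappa^2|S||S'|\big). \tag{5}$$

Take $p=\lceil\log^3n\rceil$, which (4) allows. Let $\mathcal E$ be the event that every strip contains at least $n/(2K)$ points and that, for all $S,S'$,
$$\log R_{S,S'}\le4p\kappa^2|S||S'|+2(|S|+|S'|)(\log n)/p. \tag{6}$$
The first condition holds with probability tending to one by the Chernoff bound. Condition (6) is trivial if $S$ or $S'$ is empty. Otherwise, since $\bar ER^p=E_0R^{p+1}$, Markov's inequality shows that it fails with probability at most $n^{-2(|S|+|S'|)}$. These probabilities sum to $((1+n^{-2})^K-1)^2\to0$.

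Given $g$, let $S$ be the set of strips that contain a point whose $X$-rank is one of the partial sums $a_1+\dots+a_i\in[1,n-1]$. Define $S'$ likewise. These sets depend only on the strip counts, and on the event where they take given values, the table is a function of the corresponding reduced observation.

Clearly $|S|\le I$. List the elements of $S$ as $k_1<k_2<\cdots$, and pick one cut in each. The columns between the cuts in $k_{2h-1}$ and $k_{2h+1}$ cover the whole strip $k_{2h}$, so they contribute at least $1/2$ to $I^*$ on $\mathcal E$. Hence $|S|\le4I^*+2\le6I^*$, and likewise for $S'$. Split $\bar E[H\mathbb 1_{\mathcal E}]$ according to the value of $(S,S')$, and change measure in each term using (6). This gives the lemma. □

### A.2 Loss of a Schur-convex code

Call a grid *weak* if $\kappa^2V(g)\log^5n\le I+J$. For such a grid, $\tau(g)\le C(I+J)/\log^2n$.

**Lemma 2.** *For every Schur-convex code and all $2\le I,J\le n$,*
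$$\bar P\big(\mathcal E,\text{ and some weak grid of shape }I\times J\text{ has }\Lambda(g)\ge1\big)\le(n+6)\,e^{-c\max(I,J)/\log n}.$$

*Proof.* By symmetry, assume $I\ge J$. Group the first $2\lfloor I/2\rfloor$ columns into consecutive *pairs*. For one pair, let $u_j$ and $v_j$ be the counts of its two columns in row $j$. Its *size* is $d=\sum_j(u_j+v_j)$ and its *weight* is $\log d$. Columns are nonempty, so the total weight $\Omega$ of the pairs satisfies
$$\Omega\ge\lfloor I/2\rfloor\log2\ge I/5.$$

Fix a large absolute constant $B$. A pair is *loose* if
$$\sum_j\min(u_j,v_j)+\#\{j:u_j+v_j=1\}\ \ge\ d/B. \tag{7}$$
A pair that is not loose is *small* if $d\le B$, and *large* otherwise. Given a row $j_0$, a large pair is *$j_0$-suspect* if

- (i) each of its columns contains at least $d/20$ points, or
- (ii) some row other than $j_0$ contains more than $3d/4$ of its points.

Put $x=I/(20\log n)$. The tables without empty rows or columns are covered by four classes:

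- $\mathcal C_1$: at least $x$ pairs are loose;
- $\mathcal C_2$: at least $x$ pairs are small;
- $\mathcal C_3$: neither of these holds, and for some $j_0$ the $j_0$-suspect pairs weigh less than $\Omega/56$;
- $\mathcal C_4$: for every $j_0$, the $j_0$-suspect pairs weigh at least $\Omega/56$.

*Step 1: the code gives little mass to $\mathcal C_2$ and $\mathcal C_3$.* Independently in each pair, exchange the two cells of each row with probability $1/2$, then permute the $J$ rows of the pair uniformly. This random rearrangement preserves $Q$, the size of each pair, and whether it is loose, small or large. The $Q$-mass of a class is therefore at most the largest probability that the rearrangement of a fixed table falls in it.

In a small pair the left side of (7) vanishes, so each of the at most $B$ occupied rows has a single occupied cell. The rearrangement empties a column of this pair with probability at least $2^{-B}$. Hence $Q(\mathcal C_2)\le(1-2^{-B})^x$.

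For a table of $\mathcal C_3$, the loose and small pairs weigh at most $2x\log n\le\Omega/2$, so the large pairs weigh at least $\Omega/2$. Fix $j_0$ and a large pair. If one row contains more than $3d/4$ of its points, then (ii) holds after rearrangement with probability $1-1/J\ge1/2$. Otherwise, the difference between the two column sizes after rearrangement has second moment $\sum_j(u_j-v_j)^2\le3d^2/4$. It exceeds $9d/10$ in absolute value with probability at most $25/27$, so (i) holds with probability at least $2/27>1/14$.

The expected suspect weight is thus at least $\Omega/28$, and the squared weights sum to at most $\Omega\log n$. Hoeffding's inequality and a union bound over $j_0$ give $Q(\mathcal C_3)\le Je^{-cI/\log n}$.

*Step 2: tables of $\mathcal C_4$ rarely occur.* We show that
$$\bar P(\text{some grid of shape }I\times J\text{ has its table in }\mathcal C_4)\le3e^{-I/5}. \tag{8}$$
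Condition on $\xi$ and on all the $X$ values. The $Y$ values are then independent, with densities at most $1+\varepsilon$.

Suppose that such a grid exists, and choose $j_0$ so that every other row lies on one side of $Y=1/2$. Each $j_0$-suspect pair is of one of three kinds: it satisfies (i), or more than $3/4$ of its points have $Y<1/2$, or more than $3/4$ have $Y>1/2$. The set $\mathcal H$ of suspect pairs of one of these kinds weighs at least $\Omega/168$. As each has size $d>B$, their total size $D$ satisfies
$$D\ge\frac{B}{168\log B}\,\Omega. \tag{9}$$

Fix the column sizes $a$, the set $\mathcal H$ and the kind. This fixes the $D$ points involved. We bound the probability of the event when their $Y$ values are uniform, and multiply by $(1+\varepsilon)^D\le e^{D/800}$. For the last two kinds, Hoeffding's inequality gives the bound $e^{-D/8}$.

For the first kind, condition on the unordered set of $Y$ values of each pair of $\mathcal H$. The rows can divide these $D$ values in at most $\binom{D+J-1}{J-1}$ ways. Since $J\le5\Omega$, this number is at most $e^{D/800}$ for large $B$, by (9). Fix one division. The pairs are then independent, and the first column of a pair is a uniform subset of given size $\alpha d$, with $1/20\le\alpha\le19/20$.

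If at least $d/B$ points of a pair are alone in their row, the pair is loose. Otherwise we can form at least $d/4$ disjoint couples of points sharing a row. The left side of (7) is at least the number $Z$ of couples split between the two columns.

Assign the points independently to the first column with probability $\alpha$. Each couple is split with probability at least $0.095$, so $Ee^{-Z}\le e^{-0.015d}$. The first column gets exactly $\alpha d$ points with probability at least $1/(d+1)$. For large $B$, the pair therefore fails to be loose with probability at most
$$(d+1)\,e^{d/B-0.015d}\le e^{-d/200}.$$

For all three kinds, the resulting probability is at most $e^{-D/400}$, which is at most $e^{-6\Omega}$ for large $B$. There are at most $2^{\lfloor I/2\rfloor}\le e^\Omega$ sets $\mathcal H$. Finally, a pair with column sizes $a',a''\ge1$ has $d^2\ge(a'+1)(a''+1)$, so
$$\sum_ae^{-4\Omega}\le\Big(\sum_{k\ge1}(k+1)^{-2}\Big)^{2\lfloor I/2\rfloor}\le1.$$
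Summing over $a$, $\mathcal H$ and the kind, and using $\Omega\ge I/5$, proves (8).

*Step 3: tables of $\mathcal C_1$ have many good neighbours.* In a loose pair, let $\ell=\sum_ju_j\mathbb 1_{\{u_j\le v_j+1\}}$, and define $\ell'$ by exchanging $u$ and $v$. The sum $\ell+\ell'$ is at least the left side of (7). Suppose that $\ell\ge d/(2B)$; otherwise use the mirror image of what follows.

Call the pair *free* if the last point of its first column lies in a row with $u_j\le v_j+1$. Under $P_0$ and given the table, the row labels within each column are in uniformly random order, independently across columns. The loose pairs are thus free independently, each with probability at least $1/(2B)$. By the Chernoff bound, the number $F(g)$ of free pairs satisfies
$$P_0\big(F(g)<x/(4B)\mid N\big)\le e^{-x/(16B)}\qquad(N\in\mathcal C_1). \tag{10}$$

In a free pair with column sizes $a',a''$, shift the middle cut so that this last point joins the second column. By (1), $q$ does not decrease. The factorials in (2) contribute a factor $a'/(a''+1)\ge\ell/d\ge1/(2B)$.

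Different pairs involve disjoint cells, so any subset of the free pairs can be shifted. The resulting generalized grids are distinct, and their value of $V$ is at most $2V(g)$. Let $\Sigma$ be the sum of $\Lambda$ over all generalized grids of shape $I\times J$ with $\kappa^2V\log^5n\le2(I+J)$. For a weak grid $g$, summing over the subsets gives
$$\Sigma\ge\Big(1+\frac1{2B}\Big)^{F(g)}\Lambda(g).$$

*Step 4: conclusion.* Outside the event in (8), every weak grid of shape $I\times J$ has $\Lambda$ at most
$$\Big(1+\frac1{2B}\Big)^{-x/(4B)}\Sigma+\sum_{g\text{ weak}}\Lambda(g)\Big(\mathbb 1_{\{N\in\mathcal C_2\cup\mathcal C_3\}}+\mathbb 1_{\{N\in\mathcal C_1,\ F(g)<x/(4B)\}}\Big), \tag{11}$$
where the sum is over grids of this shape. By (3), Step 1 and (10), the expectation of (11) under $P_0$ is at most $(J+3)e^{-cI/\log n}$.

The number $F(g)$ is a function of the table of the generalized grid that isolates the two points next to each middle cut. This refinement at most doubles $I$ and $V$. Lemma 1 thus applies to each term of (11), with a factor at most $e^{CI/\log^2n}$. For large $n$ this factor is absorbed by reducing $c$. Markov's inequality and (8) complete the proof. □

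### A.3 Proof of Theorem 1

We first draw a consequence that holds whenever (4) does. There are at most $n^2$ shapes. By Lemma 2, for a large constant $C_0$, the probability that some weak grid with $\max(I,J)>C_0\log^2n$ beats the null model tends to zero.

For any other shape, (2), (3) and Lemma 1 bound the probability that $\mathcal E$ holds and some weak grid gains more than $t$ by
$$c_0^2e^{-t}\,e^{-\log^\star I-\log^\star J}\,e^{C(I+J)/\log^2n}. \tag{12}$$
The last factor is bounded over these shapes, and tends to one for each fixed shape. By dominated convergence, the sum of (12) is at most $c_0^2e^{-t}+o(1)$.

Now take $K=\lceil(n^2\log^5n)^{1/(4s+3)}\rceil$. Then $\kappa^2K\le n^2K^{-4s-3}\le\log^{-5}n$, and (4) holds. Since $V(g)\le KJ$, every grid is weak. Hence $\bar P(\Gamma>t)\le c_0^2e^{-t}+o(1)$. The same bound holds for at least one $f_\xi$, and $\|f_\xi-1\|_2\ge cK^{-s}$. □

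### A.4 Proof of Theorem 3(b)

Increasing $Q$ increases $\Gamma$, so we may assume $Q=\sum_Tw(T)Q_T$. This code is Schur-convex. For a cell $\nu=(i,j)$, put $\lambda_\nu=a_ib_j/n$ and $y_\nu=\min(1,\lambda_\nu)$. Let $W(g)=\sum_\nu y_\nu^2$.

**Lemma 3.** *For every grid, $P_0(\Lambda(g)\ge1)\le n^{I+J}e^{-cW(g)}$.*

*Proof.* Let $\pi_\lambda$ be the law of independent Poisson counts with means $\lambda_\nu$. Let $\tilde Q=E_\theta\pi_{n\theta}$, where $\theta$ follows the prior of the mixture $Q$. The inequalities $1\le k!\,(e/k)^k\le e\sqrt k$ give, for tables with the margins of $g$,
$$P_0(N)\le(e\sqrt n)^{I+J}\pi_\lambda(N),\qquad Q(N)\le e\sqrt n\,\tilde Q(N).$$
Since $P_0(\Lambda\ge1)\le E_0\sqrt\Lambda$, it suffices to prove $\sum_N(\pi_\lambda(N)\tilde Q(N))^{1/2}\le e^{-cW}$.

Consider one cell and drop its index. Put $u=1/(2\max(1,\lambda))$ and
$$\psi(k)=(1-2u)^k-2e^{-u\lambda}(1-u)^k+e^{-2u\lambda},$$
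with $0^0=1$. Then $|\psi|\le2$, and under the Poisson law with mean $\mu$,
$$E\psi=\Delta(\mu):=(e^{-u\mu}-e^{-u\lambda})^2,\qquad E\psi^2\le C\big(y^2+\Delta(\mu)\big).$$
The second bound is trivial for $\lambda\ge1$. For $\lambda<1$, it follows from $|\psi(0)|,|\psi(1)|\le\lambda$ and
$$P(k\ge2)\le C(1-e^{-\mu/2})^2\le C\big(\lambda^2+\Delta(\mu)\big).$$

For a small constant $z>0$, we deduce $Ee^{z\psi}\le e^{Cz^2y^2}$ at $\mu=\lambda$, and $Ee^{-z\psi}\le e^{Cz^2y^2-z\Delta(\mu)/2}$ for all $\mu$. Call a cell *far* if $|\log(n\theta_\nu/\lambda_\nu)|\ge1/4$. Since $u\lambda=y/2$, a far cell has $\Delta(n\theta_\nu)\ge cy_\nu^2$. The Cauchy–Schwarz inequality, with the weights $\exp(\pm z\sum_\nu\psi_\nu(N_\nu))$, gives
$$\sum_N\big(\pi_\lambda(N)\tilde Q(N)\big)^{1/2}\le e^{Cz^2W}\Big(E_\theta\exp\Big(-cz\sum_{\nu\text{ far}}y_\nu^2\Big)\Big)^{1/2}. \tag{13}$$

Condition on the tree. At each node, put last an internal child if there is one, and otherwise a leaf with the smallest $y_\nu$. The leaves that are not last carry at least half of $W$.

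Generate $\theta$ from the root by stick-breaking. Each child that is not last receives a $\mathrm{Beta}(1,k)$ fraction of the remaining mass of its parent, for some $k\ge1$. The logarithm of this fraction has density $k\beta(1-\beta)^{k-1}\le1$ at $\log\beta$. Given the earlier draws, each leaf that is not last is therefore far with probability at least $1/2$.

Since $(1+e^{-v})/2\le e^{-v/4}$ on $[0,1]$, the expectation in (13) is at most $e^{-czW/8}$. Taking $z$ small enough proves the lemma. □

We now compare $V$ with $W$. A cell with $\lambda_\nu\ge1$ contributes at most 1 to $V$, and any other cell contributes at most $\lambda_\nu K^2/n$. With $h=W+I+J$, the Cauchy–Schwarz inequality gives
$$V\le W+\frac{K^2}n\sqrt{IJW}\le h+\frac{K^2}nh^{3/2}.$$
Use this bound when $h\le n^{2/3}$, and $V\le K^2$ otherwise. In both cases, $V\le(1+K^2n^{-2/3})h$.

Choose $r'$ with
$$\max\Big(\frac{2s}{4s+4},\frac{2s}{6s+3}\Big)<r'<\min\Big(r,\frac{3s}4\Big),$$
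and let $K=\lceil n^{r'/s}\rceil$. For large $n$ we have $f_\xi\in\mathcal F_s(n^{-r})$. For some $\delta>0$, (4) holds and $\kappa^2(1+K^2n^{-2/3})\le n^{-\delta}$. Hence $\kappa^2V\le n^{-\delta}(W+I+J)$.

A grid that is not weak therefore has $I+J\le n^{-\delta/2}W$ and $\tau(g)=o(W)$, uniformly in $g$. By Lemmas 1 and 3, the probability that $\mathcal E$ holds and $\Lambda(g)\ge1$ is at most $n^{-3(I+J)}$. Each shape has at most $n^{I+J}$ grids, so these probabilities sum to $o(1)$.

For weak grids, we use the first part of Appendix A.3. The bound (12) with $t=0$ is summable, so it remains to show that each fixed shape beats the null model with vanishing probability.

For $\eta>0$, let $\mathcal D_\eta$ be the set of tables of this shape with $|N_{ij}/n-a_ib_j/n^2|\le\eta$ for all $i,j$. Empirical distribution functions converge uniformly, at a rate that does not depend on the law, and $\varepsilon\to0$. So all grids of this shape have their table in $\mathcal D_\eta$ with probability tending to one. By Lemma 1, the probability to be bounded is then at most $CQ(\mathcal D_\eta)+o(1)$.

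There are finitely many trees with $IJ$ leaves. Under each $Q_T$, the vector $N/n$ converges in law to a vector with a density on the simplex, which is almost surely not a matrix of rank one. Hence $\limsup_nQ(\mathcal D_\eta)\to0$ as $\eta\to0$. We conclude that $\bar P(\Gamma>0)\to0$, and the same holds along some sequence of densities $f_\xi$. □

## B Proof of the upper bounds

### B.1 Discretization

The following lemma is known for regular grids (Ingster, 1987; Arias-Castro et al., 2018).

**Lemma 4.** *For small $\rho$, there is an integer $K\asymp\rho^{-1/s}$ with the following property. Cut each axis into $K$ intervals of lengths in $[1/(2K),2/K]$, and let $\Pi$ denote averaging over the cells. Then $\|\Pi(f-1)\|_2\ge c\rho$ for all $f\in\mathcal F_s(\rho)$.*

*Proof.* Let $k=\lceil s\rceil$ and take $K$ a multiple of $k$. On each block of $k\times k$ cells, $f-1$ is within $CK^{-s}$ of a Taylor polynomial $u$ of degree less than $k$.

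A univariate polynomial of degree less than $k$ with zero mean on $k$ disjoint intervals has $k$ roots, and so vanishes. Applying this in each variable shows that $\Pi$ is injective on the polynomials of a block. By scaling, and by compactness of the set of rescaled lengths, $\|\Pi u\|_2\ge c\|u\|_2$ on each block. Hence $\|\Pi(f-1)\|_2\ge c\rho-CK^{-s}$, and a suitable $K\asymp\rho^{-1/s}$ gives the result. □

The classes $\mathcal F_s(\rho)$ are nested. In Theorems 2 and 3(a), we may therefore assume that the diverging quantity in the hypothesis, denoted $\omega$, is at most $\log n$. Take $K$ from Lemma 4 with $\rho=\rho_n$, so that $K\le n^{3/4}$.

Cut both axes at the multiples of $1/K$. With probability tending to one no interval is empty, and this defines a grid $g$ with $m=K^2$ cells. The cell probabilities satisfy $\theta_\nu\le2/m$ and
$$\chi:=m\sum_\nu(\theta_\nu-1/m)^2\ge c\rho^2.$$

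Let $U_m$ be the multinomial law with $m$ equal probabilities. Formula (2) reads $\Lambda(g)=U_K(a)U_K(b)\,Q(N)/U_m(N)$. The margin $a$ has law $U_K$ and at most $(n+1)^{K-1}$ values, so $U_K(a)\ge(n+1)^{-K}$ with probability at least $1-1/(n+1)$. The same holds for $b$. With probability tending to one, uniformly in $f$,
$$\Gamma\ge\log\frac{Q(N)}{U_m(N)}-CK\log n. \tag{14}$$

### B.2 Proof of Theorem 2

Put $\lambda=n/m$, and choose $\gamma=2^{-j}$ within a factor 2 of $\rho^2/\omega$. For large $n$, $0\le j\le\log_2n$. Since $n^2\rho^4/K^3\asymp\omega^{4+3/s}\log n$, we have $\gamma/\chi\to0$ and $\gamma\lambda\to0$.

Let $Z_k$ be the number of points among the first $k$ that share the cell of point $k+1$. The predictive form of the Dirichlet mixture gives
$$\frac{Q_{1/\gamma}(N)}{U_m(N)}=\prod_{k=0}^{n-1}(1+x_k),\qquad x_k=\frac{\gamma(Z_k-k/m)}{1+\gamma k/m}\ge-\frac12.$$
The logarithm of this ratio is at least $\sum x_k-\sum x_k^2$. Since $EZ_k=k(1+\chi)/m$,
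$$E\sum_kx_k\ge M:=\frac{\gamma\chi\,n(n-1)}{4m}\ge c\,\omega^{3+3/s}K\log n.$$
Moreover,
$$E(Z_k-k/m)^2=\sum_\nu\theta_\nu\big[k\theta_\nu(1-\theta_\nu)+k^2(\theta_\nu-1/m)^2\big]\le2\lambda(1+\lambda\chi).$$

Up to an additive constant, $\sum x_k$ is a combination, with coefficients in $[0,\gamma]$, of the indicators that two points share a cell. Each indicator has variance at most $2/m$. Indicators with no common point are independent. Those with one common point have covariance $\sum\theta_\nu^3-(\sum\theta_\nu^2)^2\le2\chi/m^2$. Both $E\sum x_k^2$ and $\mathrm{Var}\sum x_k$ are thus at most
$$2\gamma^2n\lambda(1+\lambda\chi)\le CM(\gamma/\chi+\gamma\lambda)=o(M).$$
By the Markov and Chebyshev inequalities, the logarithm of the ratio exceeds $M/2$ with probability tending to one. Encoding $j$ costs $O(\log\log n)$ and $M/(K\log n)\to\infty$, so (14) proves the theorem. □

### B.3 Proof of Theorem 3(a)

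Both codes satisfy $Q(N)\ge\frac12(n+1)^{-m}$. The method of types and the comparison of the Kullback–Leibler and Hellinger divergences give
$$-\log U_m(N)\ge n\sum_\nu\Big(\sqrt{N_\nu/n}-\sqrt{1/m}\Big)^2.$$
We have $E\sum_\nu(\sqrt{N_\nu/n}-\sqrt{\theta_\nu})^2\le m/n$, and $\sum_\nu(\sqrt{\theta_\nu}-\sqrt{1/m})^2\ge\chi/6$ because $\theta_\nu\le2/m$. The hypothesis gives $n\chi/(m\log n)\to\infty$. By the Markov and triangle inequalities, $-\log U_m(N)\ge n\chi/12$ with probability tending to one. Formula (14) completes the proof. □

### B.4 Proof of Theorem 4

Let $r>2s/(4s+2)$ and $K=\lceil n^{r/s}\rceil$, so that $\kappa K\to0$. Bound (5) does not use (4). With $p=1$ and all the strips, it shows that the chi-square divergence of $\bar P$ from $P_0$ tends to zero. Hence $\bar P(\Gamma>t)\le c_0^2e^{-t}+o(1)$ for every code, and no exponent exceeds $2s/(4s+2)$.

For the converse we use Theorem 2 of Chan et al. (2014). It states that if two discrete distributions satisfy $\|\theta\|_2^2,\|\theta'\|_2^2\le\beta$, then $O(\sqrt\beta/\eta^2)$ samples from each suffice to distinguish $\|\theta-\theta'\|_2\le\eta$ from $\|\theta-\theta'\|_2\ge2\eta$ with probability at least $2/3$.

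Let $\rho=(\log^2n/n)^{2s/(4s+2)}$ and take $K$ from Lemma 4, so that $K/\rho^2\asymp n/\log^2n$. Put the points in random order and form $\lceil300\log n\rceil$ batches of equal size, discarding the remainder.

In each batch, use the first half to cut both axes into $K$ intervals at empirical quantiles. With probability tending to one, their lengths lie in $[1/(2K),2/K]$. The second half provides samples from the cell distribution $\theta$. Combining the $X$ of one unused point with the $Y$ of another provides samples from the product $\theta'$ of its marginals.

Both squared norms are at most $8/K^2$. Under $P_0$ we have $\theta=\theta'$, while Lemma 4 gives $\|\theta-\theta'\|_2\ge c\rho/K$ for $f\in\mathcal F_s(\rho)$. The cited test needs $O(K/\rho^2)$ samples, so each batch errs with probability at most $0.4$ for large $n$. The majority vote errs with probability at most $n^{-6}$.

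This randomized test only compares coordinates. Its rejection probability is therefore a function $\phi(N)$ of the $n\times n$ table, which is a permutation matrix. Put $Q(N)=n^6\phi(N)/n!$ on these tables and $Q=0$ elsewhere. The total mass is $n^6E_0\phi\le1$, and averaging with the enumerative code gives every table a finite length at a cost of $\log 2$.

Uniformly over $\mathcal F_s(\rho)$, we have $\phi\ge1/2$ with probability tending to one. Then $\Gamma\ge6\log n-2\log^\star n-2\log2\to\infty$. □

## References

Albert, M., Laurent, B., Marrel, A., and Meynaoui, A. (2022). Adaptive test of independence based on HSIC measures. *Annals of Statistics*, 50(2).

Arias-Castro, E., Pelletier, B., and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics*, 30(2).

Berrett, T., Kontoyiannis, I., and Samworth, R. (2021). Optimal rates for independence testing via U-statistic permutation tests. *Annals of Statistics*, 49(5).

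Boullé, M. (2012). Functional data clustering via piecewise constant nonparametric density estimation. *Pattern Recognition*, 45(12).

Boullé, M. (2018). Hierarchical two-part MDL code for multinomial distributions. *International Journal of Approximate Reasoning*, 103.

Boullé, M., Clérot, F., and Hue, C. (2016). Revisiting enumerative two-part crude MDL for Bernoulli and multinomial distributions (extended version). arXiv:1608.05522.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. In *ACM-SIAM Symposium on Discrete Algorithms*. Theorem numbering from arXiv:1308.3946.

Feder, M., Fogel, Y., Shoshani, I., and Urbanke, R. (2026). A layered simplex architecture for large alphabets. arXiv:2608.19908.

Good, I. J. (1976). On the application of symmetric Dirichlet distributions and their mixtures to contingency tables. *Annals of Statistics*, 4(6).

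Grünwald, P. (2007). *The Minimum Description Length Principle*. MIT Press.

Hinton, G. and van Camp, D. (1993). Keeping the neural networks simple by minimizing the description length of the weights. In *Conference on Computational Learning Theory*.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and its Applications*, 31(2).

Ingster, Yu. I. (1989). An asymptotically minimax test of the hypothesis of independence. *Journal of Soviet Mathematics*, 44.

Jerdee, M., Kirkley, A., and Newman, M. E. J. (2024). Mutual information and the encoding of contingency tables. arXiv:2405.05393.

Kim, I., Balakrishnan, S., and Wasserman, L. (2022). Minimax optimality of permutation tests. *Annals of Statistics*, 50(1).

Peixoto, T. (2014). Hierarchical block structures and high-resolution model selection in large networks. *Physical Review X*, 4.

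Rissanen, J. (1978). Modeling by shortest data description. *Automatica*, 14.

Rissanen, J. (1983). A universal prior for integers and estimation by minimum description length. *Annals of Statistics*, 11(2).
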